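# WRAPPER INFERENCE FOR GUARDED MARK-UP LANGUAGES

Claude

*Autonomous unpublished manuscript*

□ *Wrappers for template-generated web pages can be learned from positive examples when the template is suitably restricted. Crescenzi and Merialdo proposed the distinguishable mark-up languages, with an inference method that solves instances of an NP-complete partitioning problem. We prove that a strictly larger class, the guarded mark-up languages, is identifiable in the limit by a quadratic-time algorithm, with characteristic samples of quadratic size. A well-formed template is guarded if no list or optional begins with the same data-free subtree that follows it. Neither wrapping tags nor unique tags are required, and nesting is unbounded, but the samples must contain certain near-minimal fragments. We also show that the characteristic sample claimed for distinguishable languages is insufficient, because two different languages can share one. Once one clause of its definition is changed, it suffices for a cubic-time algorithm on every distinguishable encoding whose repair proceeds from the outside in and uses exclusive labels.*

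## INTRODUCTION

Many websites produce their pages by filling a template with data. A wrapper reverses this process, and inferring one from unlabelled pages is a problem of identification in the limit (Gold 1967). The RoadRunner project (Crescenzi, Mecca, and Merialdo 2001) modelled templates as mark-up encodings of nested data types. Crescenzi and Mecca (2004) showed that the resulting languages are not identifiable in general, and gave a polynomial-time algorithm for the subclass of prefix mark-up languages.

Crescenzi and Merialdo (2008), hereafter CM, went on to the distinguishable mark-up languages, whose encodings can be repaired into prefix encodings. Their main theorem states that the repair can be reproduced on the pages of any distinguishable rich sample, which is therefore a characteristic sample. This leaves several difficulties. The class is defined by the success of a procedure. The procedure calls a set partitioning solver that is exponential in the worst case. Moreover, a list whose records spread over several sibling elements can never be repaired.

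In this article we recover the template directly, without repairing it. We obtain three results.

1. Every *guarded* encoding is recovered exactly, in quadratic time, from any rich sample that contains certain fragments, called *probes*. A template of size $n$ has such a sample of size $O(n^2)$. Guarded languages strictly contain the distinguishable ones. Of the two prefix constraints, guardedness drops one and keeps only a small part of the other.
2. Distinguishable rich samples are not characteristic, for any algorithm. An improvement of CM's theorem must therefore change its hypothesis on the sample.
3. After a change to one clause of that hypothesis, a cubic-time algorithm recovers every distinguishable encoding with an *orderly* repair, without probes. Orderly means that the repair works from the outside in and uses exclusive labels. The same algorithm handles all other distinguishable encodings, and more, given probes for the parts that it cannot split into simple pieces.

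We begin with the page generation model and with the limitations of distinguishable languages. We then introduce two techniques, combine them into algorithms, and state the results. Running times, related work, and open problems follow. The main proofs are in Appendix A.

## BACKGROUND: TYPES, ENCODINGS, AND TEMPLATES

### Types and Encodings

We use the model of CM. A *basic* type holds a nonempty string over a data alphabet $\Delta$. A *tuple* has basic, optional, or list attributes, not all optional. A *list* holds one or more instances of a tuple. An *optional* is either null or holds an instance of a basic or list type. A type $\sigma$ is a tree of such nodes, with a tuple at the root.

A *well-formed mark-up encoding* $enc$ gives each node $\alpha$ two nonempty strings of tags, the *delimiters* $start(\alpha)$ and $end(\alpha)$, whose concatenation is balanced. Tags are not in $\Delta$. The expression of $\alpha$ is $start(\alpha)\cdot X\cdot end(\alpha)$, where $X$ is:

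- $\Delta^+$ for a basic node;
- the concatenation of the attributes' expressions for a tuple;
- $(F)^+$ for a list and $(F)?$ for an optional, where $F$ is the child's expression.

The expression of the root is the *template* $enc(\sigma)$. Its language consists of the pages $enc(I)$, for $I$ an instance of $\sigma$. All encodings below are well-formed.

A set of instances is *rich* if each optional is null somewhere and instantiated somewhere, and each list occurs with two different cardinalities. CM also ask for two values of each basic attribute. Our positive results do not need that clause.

### Templates as Forests

We read a page as a forest, writing $\#$ for a value and $a[F]$ for an element with tag $a$ and children $F$. A template is then a sequence of *items*. These are the *tree items* $\#$ and $a[E]$, and the *blocks* $(F)^+$ and $(F)?$, where $E$ and $F$ are sequences of items. We call $F$ the *body* of the block and $E$ the *content* of the element. The whole template also counts as a content.

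A *run* is a sequence of consecutive items of a content. An item is *exposed* in a run if it can be reached from the run without entering an element; blocks may be entered. The *sample forests* of a run are the forests that it generates in the sample pages, one for each time its content is generated.

A tree is *blank* if it contains no $\#$. A *constant* is an element lying wholly within one delimiter, so it generates one fixed blank tree. An element that opens in the start delimiter of an optional and closes in its end delimiter is *nullable*. All other tree items are *rigid*: they are constants, or they always generate a value.

## DISTINGUISHABLE MARK-UP LANGUAGES: SCOPE AND LIMITATIONS

### The Repair Procedure

A *prefix* encoding satisfies two constraints.

- *Wrapping*: each nonleaf node has a tag that opens in its start delimiter and closes in its end delimiter.
- *Point of choice*: no tag in the delimiters of a list or optional occurs in those of its child.

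CM's procedure $transf_{int}$ annotates tags and inserts virtual tags. An encoding is *distinguishable* if the result is a prefix encoding, and each disambiguation attempted on the way finds at most one partition, made of singletons. Their pseudocode leaves some details open. Our comparison with it rests on the following description of its two steps.

**(D1)** A *segmentation* step works in a context, which is the whole template or an element singled out by disambiguation. It considers the elements that lie outside the blocks of the context and whose annotated tag is unique there. It *marks* the items inside the context that are, or contain, such an element. Virtual tags are inserted only inside the context, outside its blocks, and never between two unmarked siblings. Within a sequence of consecutive unmarked siblings, all elements at all depths receive the same annotation.

**(D2)** A *disambiguation* step takes the elements that have a given annotated tag and annotates each with a *label*. The label is the annotated tag of a descendant that occurs once in the element and outside its blocks. Elements with identical annotated expressions receive the same label. For a distinguishable encoding, the labels given in a step are pairwise different.

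We call the repair *orderly* if no context is processed after a context strictly inside it, and labels are *exclusive*, meaning that the label given to an element occurs below no other element of the same step.

### Distinguishable Rich Sets Are Not Characteristic

A finite subset of a language is *characteristic* for a learner if the learner returns the same correct expression on all its finite supersets within the language.

**Definition 1 (Distinguishable Rich Set, after CM).** *A rich set is distinguishable rich if:*

*(i) for any two optionals and any tuple containing both, some instance of the tuple instantiates both or neither;*

*(ii) for any optional and any tuple containing it, some instance of the tuple instantiates it a number of times other than one.*

Theorem 1 of CM states that, on the pages of such a set, their page transformation agrees with $transf_{int}$. Their Corollary 1 concludes that the pages form a characteristic sample.

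In the next example, and in Proposition 2, a lower-case letter stands for two empty elements. A capital letter stands for two empty elements, a tree $t[t'[\#]]$, and two more empty elements. The tags within a letter are distinct, and different letters share no tag.

**Proposition 1.** *There are two distinguishable encodings with different languages, and a set of pages that encodes a distinguishable rich set under each of them.*

*Proof.* Let $T$ be an element *html* with content

$$
\begin{aligned}
&p\,(A_1a_1)?\,B_1\,(a_3a_4a_5B_2a_2)?\,b_1A_1\,(a_1B_1a_3)?\,b_3\,(a_3a_4Da_5)?\,b_4\\
&\qquad (D)?\,b_5\,(a_4a_5B_2a_2)?\,A_2b_2\,(a_1B_1a_3a_4a_5)?\,B_2\,(a_2A_2)?\,q .
\end{aligned}
$$

Each body holds one value, so $T$ encodes a tuple with four basic attributes and eight optional ones. Each optional takes adjacent empty elements as its delimiters, and the point-of-choice constraint holds.

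The first segmentation marks the items of $p,q,b_1,\dots,b_5$. No tag occurs twice in any run between them. All annotated tags are now unique, so every disambiguation is trivial. The second segmentation marks the mandatory $B_1,A_1,A_2,B_2$, which leaves each optional alone between virtual tags. Hence $T$ is distinguishable.

Number the optionals from left to right and consider these pages.

| Optionals instantiated | Content of *html* |
|---|---|
| 1, 4, 8 | $p\,A_1a_1B_1b_1A_1\,b_3a_3a_4Da_5b_4b_5\,A_2b_2B_2a_2A_2\,q$ |
| 3, 5, 6 | $p\,B_1b_1A_1a_1B_1\,a_3b_3b_4Db_5a_4a_5\,B_2a_2A_2b_2B_2\,q$ |
| 1, 2 | $p\,A_1a_1B_1\,a_3a_4a_5\,B_2a_2b_1A_1\,b_3b_4b_5\,A_2b_2B_2\,q$ |
| 7, 8 | $p\,B_1b_1A_1\,b_3b_4b_5\,A_2b_2a_1B_1\,a_3a_4a_5\,B_2a_2A_2\,q$ |

Take each page twice, with different values. Every optional is instantiated in some row, and any two optionals are both null in some row. The set is therefore distinguishable rich for $T$.

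Now exchange $a_i$ with $b_i$ and $A_i$ with $B_i$. This turns $T$ into a distinguishable template $T'$. It swaps the first two rows, and also the last two, so the same pages are distinguishable rich for $T'$. The languages differ, since $a_3$ occurs in every page of $T'$ but not in the page of $T$ whose optionals are all null. ∎

Thus CM's corollary fails as stated. Their argument assumes, in their Proposition 1, that a tag seen once in every page occurs once in the encoding. Here $a_3$ is seen once in every page but comes from four different optionals.

## RECOVERING TEMPLATES FROM PAGES

**Definition 2 (Guarded Encoding, Guarded Language).** *An encoding is guarded if no block is immediately followed by a constant equal to the first item of its body. A guarded mark-up language is the language of a guarded encoding.*

The point-of-choice constraint alone implies guardedness. For an example, consider a glossary with content

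$$
\big(\ hr[\,]\ \ dt[\#]\ \ br[\,]\ \ (\,dd[b[\#]]\,)^+\ \ br[\,]\ \ hr[\,]\ \big)^+ .
$$

It is guarded. No element encloses a record or the inner list, and both lists generate their trees at the same level of the page.

We recover a template from the root down, one content at a time. Probing finds the blocks exposed in a run. Cutting splits a content into shorter runs, so that less is asked of the sample.

### The Probing Technique

The *letter* of a blank tree is the tree itself. The letter of any other tree is its root symbol, and is called *full*. Blank and full letters are regarded as different. A forest thus has a *word*, with one letter for each top-level tree.

The *outline* $out(G)$ of a sequence of items is obtained by deleting the exposed optionals and replacing the exposed lists by their bodies. Each constant is then written as its blank letter, and each other tree item as its full letter. The glossary has outline $hr\ dt\ br\ dd\ br\ hr$.

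Let $\beta$ be a block exposed in a run $G$, and let $u_\beta$ be the outline of its body. The first letter of $u_\beta$ is the *entry letter* of $\beta$. Take the items that precede $\beta$ in its own sequence, together with those that precede each block around $\beta$ in its own sequence, all within $G$. Let $x_\beta$ be the concatenation of their outlines, from left to right. Define $y_\beta$ in the same way from the items that follow.

**Definition 3 (Probes).** *The probes of a run $G$ with an exposed block are the following words:*

- *$out(G)$;*
- *$x_\beta u_\beta y_\beta$, for each exposed optional $\beta$;*
- *$x_\beta u_\beta^2y_\beta$ and $x_\beta u_\beta^3y_\beta$, for each exposed list $\beta$.*

*A sample probes $G$ if every probe is the word of some sample forest of $G$. A run with no exposed block has no probes.*

The *surface* of $G$ is obtained by replacing each exposed tree item with an anonymous *slot*, and recording the entry letter of each exposed block. We compute it from the set $W$ of words of the sample forests. Let $best(x)$ be a shortest word of $W$ with prefix $x$, chosen to have as many full letters as possible.

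```
Function SURFACE(W)
  if all words of W have the same length, return that many slots
  return SCAN(ε, best(ε), ε)

Function SCAN(x, v, y)
  R := the empty sequence
  for i = 0, ..., |v|
    write v = v'v'' with |v'| = i
    if i > 0, append a new slot s(i) to R
    if (this is the outermost call, or 0 < i < |v|)
       and (v'' is empty or begins with a blank letter)
       and (some word of W begins with x v' z,
            for a letter z that is not the first letter of v'')
    then
      write best(x v' z) = x v' u v'' y
      compute (ρ, m) by Rule A or Rule B
      if m = 0
        append the optional (SCAN(x v', u, v'' y))? to R
      else
        delete the last (m-1)|ρ| slots of R
        make the part of R from s(i - m|ρ| + 1) onwards into a list
      record z as the entry letter of the new block
  return R
```

**Rule A.** Put $\rho=u$. Put $m=1$ if some word of $W$ begins with $xv'uz$, and $m=0$ otherwise.

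**Rule B.** Let $\rho$ be the primitive root of $u$, that is, the shortest word of which $u$ is a power. Let $m$ be the largest integer such that $v'$ ends with $\rho^m$.

In the glossary, the scan finds a deviation from the outline after the fourth letter, with $u=dd$, and builds the inner list. It finds another after the last letter, with $u$ equal to the whole outline, and builds the outer list around the inner one.

### The Cutting Technique

Cutting adapts CM's segmentation. A *pattern* is a tag $l$ or a pair of tags $h/\!/l$. In a forest or a run, $l$ matches the elements with tag $l$. The pattern $h/\!/l$ matches those among them that have a proper ancestor with tag $h$ in that forest or run. Pairs take the place of disambiguation: each is tested separately, so no partition has to be found.

A content is *cuttable* if it lies in no block, or if the innermost block around it is a list.

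**Definition 4 (Landmarks and Segments).** *A tree item of a run $G$ is a landmark of $G$ if it is, or contains, an element that lies in no block of $G$ and is the only match in $G$ of some pattern. The segments of a cuttable content are the runs left by repeatedly removing a landmark from a run, thereby splitting it, until no run has a landmark. Any other content is its own single segment.*

A landmark of $G$ is a landmark of every subrun that contains it. Consequently, the order of removals is immaterial. Indeed, suppose that one order removes $e$ from $G$. By induction, any completed order removes the items bounding $G$. If it left $e$, the segment of $e$ would be a subrun of $G$ with a landmark.

On the sample forests of a run, the function CUT looks for a pattern with exactly one match in every forest. If there is one, CUT assigns the top-level trees containing the matches to a new slot, and recurses on the parts to their left and on the parts to their right. Otherwise it stops.

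## THE INFERENCE ALGORITHMS

Both algorithms take a family of forests, initially the sample pages, and proceed as follows.

1. $\mathrm{INFER}_B$ applies CUT if the content is cuttable, which it knows from the blocks already built around it. $\mathrm{INFER}_A$ skips this step.
2. For each resulting family, compute SURFACE, with Rule A or Rule B respectively.
3. Assign the top-level trees of each forest to slots from left to right. Before an optional, and after each iteration of a list, enter the body exactly when the next letter is its entry letter.
4. Replace a slot that received values by $\#$. Replace a slot that received elements with tag $a$ by $a[E]$, where $E$ is inferred recursively from their forests of children.

If an instruction cannot be carried out, the algorithm halts with a fixed default answer.

**Definition 5 (Repetition-Free Encoding, Plain Run).** *An encoding is repetition-free if, for each block $\beta$ exposed in a content, $x_\beta$ does not end with the primitive root of $u_\beta$, and $u_\beta$ is its own primitive root when $\beta$ is a list. A run is plain if it has no exposed block, or if it has exactly one exposed block and no exposed nullable item.*

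**Definition 6 (Jointly Rich Set).** *A rich set is jointly rich if it satisfies clause (ii) of Definition 1 and the following clause:*

*(i′) if the bodies of two optionals share a tag, then some instance of the innermost tuple containing both instantiates both.*

Clause (i′) removes the alternative "or neither" from clause (i). On the other hand, it asks nothing of optionals with no common tag.

Let $N$ be the total number of nodes in the sample pages.

**Theorem 1 (Correctness).** *Let $enc$ be a guarded encoding of $\sigma$, and let $\mathcal P$ consist of the pages of a finite set of instances $\mathcal I$.*

*(a) If $\mathcal I$ is rich and $\mathcal P$ probes every content, then $\mathrm{INFER}_A(\mathcal P)=enc(\sigma)$.*

*(b) If $enc$ is repetition-free, $\mathcal I$ is jointly rich, and $\mathcal P$ probes every segment that is not plain, then $\mathrm{INFER}_B(\mathcal P)=enc(\sigma)$.*

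*In both cases, every node of every page is assigned to the item that generated it. On all inputs, $\mathrm{INFER}_A$ takes time $O(N^2)$ and $\mathrm{INFER}_B$ takes time $O(N^3)$.*

The assignment recovers the instances. The pages can therefore be rewritten under a prefix encoding, which was the purpose of CM's transformation.

**Theorem 2 (Inclusion).** *Every distinguishable encoding is guarded and repetition-free. If its repair is orderly, all its segments are plain. Moreover, some guarded, repetition-free encoding with only plain segments has a language that is not distinguishable.*

**Corollary 1 (Characteristic Samples of Guarded Languages).** *$\mathrm{INFER}_A$ identifies the guarded mark-up languages in the limit from positive data. A guarded template of size $n$ has a characteristic sample of $O(n)$ pages with $O(n)$ nodes each.*

**Corollary 2 (Characteristic Samples of Distinguishable Languages).** *For a distinguishable encoding with an orderly repair, the pages of any jointly rich set are characteristic for $\mathrm{INFER}_B$. For any other distinguishable encoding, they are characteristic if they also probe the segments that are not plain.*

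The next statement explains why there are two algorithms, and why probes cannot be omitted from Theorem 1(b).

**Proposition 2.** *(a) No learner both identifies all guarded languages in the limit and is correct on all jointly rich sets for distinguishable encodings with orderly repairs.*

*(b) For every $t\ge2$, there are two guarded, repetition-free encodings with different languages and a common sample with the following properties under each encoding. The sample is jointly rich, any $t$ optionals show all $2^t$ combinations, and any $t$ lists show all combinations of the cardinalities $1,\dots,t$.*

## IMPLEMENTATION AND COSTS

We report no experiments. This section proves the time bounds of Theorem 1 and estimates the number of random pages needed.

### Running Time

Equal blank trees can be given equal numbers, bottom up, in time $O(N^2)$. Letters are then compared in constant time.

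Consider SURFACE on $r$ forests with $s$ top-level trees in total. Each iteration of SCAN examines a prefix $xv'$ of a word of $W$. All these prefixes are distinct, because those examined by a recursive call extend $xv'z$, which leaves the word scanned by its caller. There are thus at most $s+1$ iterations, each costing $O(r+s)$. Each node is a top-level tree in only one content. Summing over all calls gives $O(N^2)$ for $\mathrm{INFER}_A$.

CUT counts the matches of all patterns in time $O(N^2)$, by pairing each element with the distinct tags of its ancestors. Each successful cut assigns at least one tree to a slot, so $O(N)$ families are examined in total. This gives $O(N^3)$ for $\mathrm{INFER}_B$.

### Random Samples

Suppose that all choices made in generating the pages are independent. Suppose also that both outcomes of each optional, and each of the cardinalities 1, 2, 3 of each list, have probability at least $p$. Let $d$ bound the number of lists and optionals on a path of $\sigma$. Let $k$ bound the number of exposed blocks and nullable items in a segment that is not plain, with $k=0$ if there is no such segment.

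Theorem 1(b) places $O(n^2)$ requirements on the sample. A single page meets any one of them if at most $2d+3k$ choices have prescribed outcomes: those along at most two paths of $\sigma$, and at most $3k$ within a probe. By a union bound, $O(p^{-(2d+3k)}\log(n/\delta))$ pages recover a guarded, repetition-free encoding with probability at least $1-\delta$. For distinguishable encodings with orderly repairs, $k=0$.

## RELATED WORK

The closest work is that of CM and of Crescenzi and Mecca (2004), from whom we take the model and the notion of a rich set. Recursive splitting at tags that occur once in every page is CM's idea, as is telling elements apart by their descendants. EXALG (Arasu and Garcia-Molina 2003) also uses occurrence counts and separates the roles of a token by its context. Our cutting technique adds a sample condition under which such splitting is provably correct.

Cetorelli et al. (2021) address the ambiguity of HTML with landmark grammars, and choose a grammar by solving an optimization problem. Our objective is exact recovery of the generating template. Yang, Ramakrishnan, and Kifer (2003) study the complexity that nullable attributes bring to schema inference. We know of no published identification theorem for a class containing the guarded languages.

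Guardedness is a version, for sequences of trees, of the determinism studied by Brüggemann-Klein and Wood (1998). Bex et al. (2010) show that deterministic regular expressions cannot be learned from positive data. They give a learner for those in which each symbol occurs a bounded number of times, with running time exponential in that bound and in the alphabet size. Guarded templates need no bound on occurrences or nesting. We rely instead on the absence of unions and on nonempty delimiters.

Probes follow a familiar design for characteristic samples, consisting of an access word, a deviation, and a short completion; see Angluin (1982). Brāzma and Čerāns (1994) restore expressions from one sufficiently long expressive example. Fernau (2005) learns restricted expressions by left alignment. Kinber (2010) learns unambiguous union-free expressions of loop depth two with the help of membership queries.

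## CONCLUSIONS AND FUTURE WORK

One local condition on each list and optional makes mark-up languages identifiable in quadratic time from samples of quadratic size. Wrapping delimiters, unique tags, and set partitioning are all unnecessary for this. The sample condition proposed for distinguishable languages is too weak, and changing one clause restores it for orderly repairs.

Two questions remain open. We do not know whether jointly rich sets suffice, without probes, for distinguishable encodings whose repair is not orderly. We also do not know whether the languages of all injective well-formed encodings are identifiable in the limit.

## REFERENCES

Angluin, D. 1982. Inference of reversible languages. *Journal of the ACM* 29(3):741–765.

Arasu, A. and H. Garcia-Molina. 2003. Extracting structured data from web pages. In: *Proc. ACM SIGMOD*, pp. 337–348.

Bex, G. J., W. Gelade, F. Neven, and S. Vansummeren. 2010. Learning deterministic regular expressions for the inference of schemas from XML data. *ACM Transactions on the Web* 4(4). arXiv:1004.2372.

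Brāzma, A. and K. Čerāns. 1994. Efficient learning of regular expressions from good examples. In: *Proc. Algorithmic Learning Theory*.

Brüggemann-Klein, A. and D. Wood. 1998. One-unambiguous regular languages. *Information and Computation* 142(2):182–206.

Cetorelli, V., P. Atzeni, V. Crescenzi, and F. Milicchio. 2021. The smallest extraction problem. *Proceedings of the VLDB Endowment* 14(11):2445–2458.

Crescenzi, V. and G. Mecca. 2004. Automatic information extraction from large websites. *Journal of the ACM* 51(5).

Crescenzi, V., G. Mecca, and P. Merialdo. 2001. RoadRunner: Towards automatic data extraction from large web sites. In: *Proc. VLDB*, pp. 109–118.

Crescenzi, V. and P. Merialdo. 2008. Wrapper inference for ambiguous web pages. *Applied Artificial Intelligence* 22(1–2):21–52.

Fernau, H. 2005. Algorithms for learning regular expressions. In: *Proc. Algorithmic Learning Theory*, LNCS 3734.

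Gold, E. M. 1967. Language identification in the limit. *Information and Control* 10(5):447–474.

Kinber, E. 2010. Learning regular expressions from representative examples and membership queries. In: *Proc. International Colloquium on Grammatical Inference*, LNCS 6339.

Yang, G., I. V. Ramakrishnan, and M. Kifer. 2003. On the complexity of schema inference from web pages in the presence of nullable data attributes. In: *Proc. CIKM*.

## APPENDIX A. PROOFS: CORRECTNESS, INCLUSION, AND CHARACTERISTIC SAMPLES

The proof of Theorem 1 rests on four lemmas.

**Lemma 1.** *The first and last items of a body are rigid tree items. If they are constants, they belong to the delimiters of the block's child. A block is either first in a content or preceded by a constant of its own start delimiter. It is either last in a content or followed by a constant of its own end delimiter.*

*Proof.* By induction on types, every instance of a basic, tuple, or list node contains a value. The child of a block is such a node. The first tag of its start delimiter is an opening tag. If it closes within that delimiter, it begins a constant. Otherwise it closes in the end delimiter, and its element always contains a value. The last item is symmetric.

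Now consider the first tag of the block's own end delimiter. If it is an opening tag, it begins a constant. If it is a closing tag, it ends the content in which the block lies. The start delimiter is symmetric. ∎

A *decision point* is the position before an exposed optional, or after an iteration of an exposed list.

**Lemma 2.** *Let $G$ be a run of a guarded template.*

*(a) At a decision point, the body is entered exactly when the next letter is its entry letter. Hence a prefix of the word of a forest of $G$ determines which item generated each of its letters.*

*(b) Let $w$ be a word of a forest of $G$, with prefix $x$. Suppose that after $x$ it enters no body at a decision point and gives each nullable item its full letter. If $w\in W$, then $best(x)=w$.*

*Proof.* (a) If the body is entered, its first item generates the next tree. This item is rigid, so the tree has the entry letter. Otherwise, by Lemma 1, the forest ends or continues with the constant that follows the block. The blank letter of that constant is not the entry letter: the entry letter is either full or, by guardedness, a different blank tree.

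(b) By (a), all words with prefix $x$ continue from the same position of $G$. Every continuation generates the items that $w$ generates after $x$, and entering a body at a decision point adds at least one tree. So the shortest continuations use exactly the items that $w$ uses. Their letters can differ only at nullable items, where $w$ has the full letter. ∎

**Lemma 3.** *Let $G$ be a run of a guarded template, and let the sample be rich. SURFACE returns the surface of $G$ in each of these cases:*

1. *the sample probes $G$, and Rule A is used;*
2. *the sample probes $G$, the encoding is repetition-free, and Rule B is used;*
3. *$G$ is plain, the encoding is repetition-free, and Rule B is used.*

*Proof.* If $G$ has no exposed block, every word has one letter per item, and we are done. Otherwise richness or the probes give words of different lengths, as appropriate to the case. Note that $x_\beta$ computed in $G$ is a suffix of $x_\beta$ computed in the whole content. Repetition-freeness therefore applies within $G$.

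*Cases 1 and 2.* By Lemma 2(b), $best(\varepsilon)=out(G)$. We show that SCAN$(x,v,y)$ returns the surface of $F$ in two situations:

- $F=G$ and $(x,v,y)=(\varepsilon,out(G),\varepsilon)$;
- $F$ is the body of an exposed optional $\beta$ and $(x,v,y)=(x_\beta,u_\beta,y_\beta)$.

We use induction on the nesting of optionals in $F$.

Consider the blocks exposed in $F$ that lie within no optional of $F$. Each *ends* at a position $i$ of $v=out(F)$. For a list this is the end of its copy in the outline, and for an optional it is the place where it was deleted. By Lemma 1, a block ending at $i$ is immediately followed by the constant that gives letter $i+1$, or else is the last item of $G$. So at most one block ends at each position. If $F$ is a body, no block ends at $0$ or at $|v|$, since $F$ begins and ends with tree items.

Fix a position $i$ that SCAN tests, and write $v=v'v''$ with $|v'|=i$. By Lemma 2(a), every forest whose word begins with $xv'$ has reached position $i$ of the outline of $F$.

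Suppose that no block ends at $i$. Then there is no decision point here. If $v''$ is empty, the forest ends. If $v''$ begins with a blank letter, the next item is that constant. In either case the test fails, as it should. It also fails if $v''$ begins with a full letter.

Suppose that a block $\gamma$ ends at $i$. Then $v''$ is empty or begins with a blank letter, and the only possible deviation is the entry letter $z$ of $\gamma$. We have $v''y=y_\gamma$. Also $xv'=x_\gamma$ if $\gamma$ is an optional, and $xv'=x_\gamma u_\gamma$ if it is a list. In both cases $xv'u_\gamma v''y$ is a probe. The test therefore succeeds, and Lemma 2(b) gives $u=u_\gamma$. We check the two rules.

- *Rule A.* For a list, the probe $x_\gamma u_\gamma^3y_\gamma$ begins with $xv'uz$, so $m=1$. For an optional, a forest that has read $xv'u$ has finished the body. It then ends or continues with the following constant, whose letter is not $z$. So $m=0$.
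- *Rule B.* For an optional, $x_\gamma$ does not end with $\rho$, so $m=0$. For a list, $\rho=u_\gamma$, and $v'$ ends with $u_\gamma$ while $x_\gamma$ does not. So $m=1$.

For an optional, the recursive call has arguments $(x_\gamma,u_\gamma,y_\gamma)$ and is correct by induction. For a list, the body begins with the tree item of slot $s(i-|u_\gamma|+1)$. All blocks inside the body have already been built, since it ends with a tree item. No block around it has yet been built. The part of $R$ starting at that slot is therefore exactly the surface of the body.

*Case 3.* Let $\beta$ be the only exposed block. All exposed tree items are rigid, so every word has the form $x_\beta u_\beta^jy_\beta$. If $\beta$ is an optional, richness supplies both probes and case 2 applies.

If $\beta$ is a list, let $j_1<j_2$ be its two smallest cardinalities in the sample. Then $v=x_\beta u_\beta^{j_1}y_\beta$. All words begin with $x_\beta u_\beta^{j_1}$, so the test fails before the end of this prefix. At its end the test succeeds, with $u=u_\beta^{j_2-j_1}$. Repetition-freeness gives $\rho=u_\beta$ and $m=j_1$, so the correct list is built. By Lemma 2(a), any longer prefix of $v$ begins no other word of $W$, so no further block is built. ∎

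**Lemma 4.** *Let the sample be jointly rich, and let $G$ be a run of a cuttable content. A pattern has exactly one match in every sample forest of $G$ if and only if it matches exactly one element of $G$ and that element lies in no block of $G$.*

*Proof.* Let $O$ be the set of elements of $G$ that the pattern matches. Its matches in a forest are exactly the nodes generated by members of $O$. This proves the "if" direction.

Conversely, suppose that every sample forest has one match. Then $O$ is nonempty. By richness, every element of $G$ is generated in some sample forest.

First suppose that some $o\in O$ lies in no optional of $G$. Then $o$ is generated in every forest. A second member of $O$ would give two matches in some forest. So would a list of $G$ around $o$, since that list has cardinality at least two somewhere. Hence $O=\{o\}$, and $o$ lies in no block of $G$.

It remains to exclude the case in which every $o\in O$ lies in an optional of $G$. Let $\beta_o$ be the innermost one, so that each instantiation of $\beta_o$ generates $o$ at least once. Let $\tau$ be the child of the innermost list around the content, or the root tuple if there is no such list. Since the content is cuttable, each instance of $\tau$ yields exactly one forest of $G$.

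Suppose that $o\ne o'$ both belong to $O$. If $\beta_o=\beta_{o'}$, any forest instantiating this optional has two matches. Otherwise the two bodies share a tag. The innermost tuple containing both optionals is $\tau$ or a descendant of $\tau$, so clause (i′) gives a forest with two matches. Therefore $O=\{o\}$.

Finally, clause (ii), applied to $\tau$ and $\beta_o$, gives a forest with no match or with at least two. This is a contradiction. ∎

**Proof of Theorem 1.** We show, by induction on the depth of a content $E$, that the algorithm returns $E$ and assigns all nodes correctly when given the sample forests of $E$.

In case (b), if $E$ is cuttable, Lemma 4 shows that each cut removes exactly the trees generated by one landmark. It also shows that CUT stops only on runs with no landmark. Step 1 therefore produces the sample forests of the segments of $E$. In the remaining cases, step 1 leaves the family whole.

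Lemma 3 shows that step 2 finds the correct surfaces. By Lemma 2(a), step 3 gives each slot exactly the trees generated by its item. By richness, each slot receives at least one tree. These trees reveal whether the item is $\#$ or an element $a[E']$, and in the latter case they reveal $a$. Their forests of children are exactly the sample forests of $E'$, to which the induction hypothesis applies.

The time bounds were proved in the section on implementation. ∎

**Proof of Theorem 2.** Let $enc$ be distinguishable.

*Bodies.* By (D1), no virtual tag is inserted at the top level of a body. Since the repaired encoding satisfies the wrapping constraint, the child of each block is basic or is wrapped by its original tags. A body therefore consists of constants and exactly one other item, which is a rigid tree item. In particular, it has no exposed block or nullable item. Its outline has exactly one full letter, and so is its own primitive root.

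*Equal constants.* Suppose that a constant $c$ adjacent to a block equals the first or last item $c'$ of its body. We claim that corresponding elements of $c$ and $c'$ have equal annotations throughout the repair. This holds initially. Assume that it holds before some step.

A disambiguation involving one of these elements would involve its counterpart and give both the same label, contrary to (D2). So none of them is ever disambiguated or becomes a context. A segmentation context therefore contains both $c$ and the block, or contains neither $c$ nor $c'$. In the first case $c$ is unmarked, since each of its annotated tags is repeated in $c'$. The adjacent block is also unmarked. By (D1), $c$ and $c'$ receive the same annotation. This proves the claim.

By Lemma 1, $c$ lies in the delimiters of the block and $c'$ in those of its child. The repaired encoding would thus violate the point-of-choice constraint, so no such pair exists.

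Applied to the following constant and the first item, this shows that $enc$ is guarded. Applied to the preceding constant and the last item, it shows that $x_\beta$ is empty or ends with a letter other than the last letter of $u_\beta$. Hence $enc$ is repetition-free.

*Orderly repairs.* Let $e$ be an item of a cuttable content, and consider the step that first marks it. Let $G$ be the maximal run around $e$ of items not marked before that step. We claim that $e$ is a landmark of $G$.

Since the repair is orderly, each earlier context contains the whole content or is disjoint from it. By (D1), all elements in $G$ have received the same annotations from segmentation. So the elements of $G$ with a given tag remain annotated alike until a disambiguation takes all of them at once. Say that the tag is *split* at that step.

The item $e$ is or contains an element $o$, outside the blocks of $G$, whose annotated tag is unique. Let $h$ be its tag. If $h$ has not been split, then $o$ is the only match of $h$ in $G$, and the claim holds.

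Otherwise, consider the step that split $h$. The label of $o$ came from a descendant $o'$, also outside the blocks of $G$. Let $l$ be the tag of $o'$. If $l$ was split earlier, repeat the argument of this paragraph with $o'$ in place of $o$. This descent terminates, so we may assume that $l$ had not been split. At that step, every $l$-element of $G$ then carried the label as its annotated tag. By exclusivity, none lies below an $h$-element of $G$ other than $o$. By (D2), only $o'$ lies below $o$. So $o'$ is the only match of $h/\!/l$ in $G$, which proves the claim.

By the argument following Definition 4, every marked item of a cuttable content is removed when its segments are formed.

Now take any block. If its node is wrapped by original tags, its content consists of the block and constants. Otherwise the node is an attribute of a tuple, so its content is cuttable, and the node is wrapped by a pair of virtual tags. That pair encloses only the block and constants. By (D1), it encloses the whole maximal run of never-marked items around the block, and hence the block's segment. In both cases the segment consists of the block and constants. By our description of bodies, it is plain.

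*Strictness.* Consider the template

$$
html\big[\,p[\,]\ \big(\,x[\,]\ a[\#]\ b[\#]\ y[\,]\,\big)^+\ q[\,]\,\big].
$$

It encodes a tuple holding a list of pairs. It is guarded and repetition-free, and its segments are plain. In every page, the nonblank children of *html* alternate between the tags $a$ and $b$.

The number of children is unbounded, so any template for this language has a list exposed in the content of *html*. If that template were distinguishable, the body of the list would generate exactly one nonblank tree, always with the same root symbol. Two iterations would break the alternation. ∎

**Proof of Corollaries 1 and 2.** Every sample condition of Theorem 1 is preserved when pages of the language are added. A sample satisfying these conditions is therefore characteristic. Together with Theorem 2, this gives Corollary 2.

For Corollary 1, a template of size $n$ has $O(n)$ probes over all its contents. To realize one, instantiate the optionals around its content, make the choices that the probe prescribes, and give all other lists cardinality one. Each item is then generated at most three times, so the page has $O(n)$ nodes.

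These pages show each optional both null and instantiated, and each list with cardinalities two and three. The sample is thus rich. If the template has no block, any one page suffices. Every enumeration of the language eventually contains this finite sample, and from then on $\mathrm{INFER}_A$ returns $enc(\sigma)$. ∎

**Proof of Proposition 2.** We use the letter conventions of Proposition 1.

(a) The template $html[ul[\,p\,(A)^+q\,]]$ comes from a prefix encoding in which all elements have different tags, so it is distinguishable with an orderly repair. The template $html[ul[\,p\,A\,(A)?\,q\,]]$ is guarded, and its language is a proper subset of the first. Every sufficiently long initial part of an enumeration of the second language is a jointly rich sample for the first. A learner that is correct on such samples therefore fails to identify the second language.

(b) Put $n=t^2+t$. The first template is an element *html* containing $pA$, then $n$ copies of $(B)?\,A$, then $q$. The second contains $p\,(A)^+$, then $t$ copies of $B\,(A)^+$, then $q$. Both are guarded and repetition-free. Their languages differ, since only the first has a page without $B$.

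Take the pages of the first template in which exactly $t$ optionals are instantiated. They are also the pages of the second in which the $t+1$ cardinalities sum to $n+1$. Since $n-t\ge t$, any combination on $t$ optionals extends to such a page. Since $n+1>t^2$, so does any choice of cardinalities in $\{1,\dots,t\}$ for $t$ of the lists. As $t\ge2$, the sample is jointly rich under both encodings. ∎
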